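# Bandits meet Social Choice: Fair Allocation to Many Threads with Unknown Monotone Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A resource manager repeatedly gives each of $N$ threads between $0$ and $M$ units of a resource, and observes a bounded noisy reward from every thread. We assume only that each expected reward is a fixed nondecreasing function of the thread's share, and that the feasible allocations form a known downward-closed set. We show that $\varepsilon^{-3}\,\mathrm{polylog}(NM/\varepsilon)$ rounds of profiling yield, with high probability, $\varepsilon$-optimal allocations for all fair objectives at once. Here *fair* means symmetric, concave, nondecreasing and 1-Lipschitz in the maximum norm. We then determine the minimax regret over $T$ rounds when the objective is the mean reward of the $k$ worst threads. For $k=1$ it is $\Theta(\min\{T,\sqrt{T\ln(NM)}\})$. For $2\le k\le N$ and $M\ge 8\sqrt T$, on the worst feasible set, it is $\min\{T^{3/4},(N/k)^{1/3}T^{2/3}\}$ up to logarithmic factors. The results concern the number of rounds. We prove polynomial running time only for $k=1$ on a single cache.

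## 1 Introduction

Picture a medical scanner that hands every frame to hundreds of threads sharing one cache. The frame is ready when the last thread finishes. The manager does not know how each thread responds to memory, and it has to find out while the scanner is in use. A high average hit rate is of little help if one thread is starved. A learning period that grows with the number of threads is also unacceptable.

Glassner and Crammer [1] introduced a bandit model for such systems. In each round the manager divides the cache and sees a noisy hit rate for every thread. They maximize the sum of the hit rates and assume curves of the form $\gamma_i m^{\beta_i}$. For a known common exponent $\beta$ they state regret bounds of order $T^{2/3}$ and $T^{(1+\beta)/2}$. Their declared aim is a general framework that also covers resources such as cores and bandwidth.

Such a framework has to allow more. Real curves have plateaus and cliffs, real constraints may involve many caches or links, and real-time objectives emphasize the worst threads. We therefore keep a single property of the curves, monotonicity, and allow any downward-closed set of feasible allocations. Even then, **the cost of learning any fair objective is only polylogarithmic in the number of threads and in the number of units.**

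Let $W_k$ be the mean expected reward of the $k$ worst threads. Thus $W_1$ is the bottleneck, and $W_N$ is the objective of [1] divided by $N$. Our results are as follows.

| Objective | Regret on every downward-closed set | Lower bound |
|---|---|---|
| any fair objective | $\tilde O(T^{3/4})$ | matching for $W_2$ on one cache, with $N,M=O(\sqrt T)$ |
| $W_k$, $2\le k\le N$ | $\tilde O(\min\{T^{3/4},(N/k)^{1/3}T^{2/3}\})$ | matching on $\lfloor k/2\rfloor$ caches, if $M\ge8\sqrt T$ |
| $W_1$ | $O(\min\{T,\sqrt{T\ln(NM)}\})$ | matching up to a constant on one cache |

Here $\tilde O$ hides powers of $\ln(NMT)$. The first row comes from one profile that serves all fair objectives, so the objective may be chosen afterwards. The last row has a version that holds in every single round with high probability, so exploration does not sacrifice individual frames. For large $N$ the exponent of $T$ is not monotone in $k$. It is $1/2$ for the worst thread, $3/4$ for the two worst threads, and $2/3$ for the average.

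The difficulty is that threads cannot be examined independently. Each thread would like to run its own binary search, but the requested points need not form a feasible allocation. We treat the threads as voters and the feasible allocations as candidates. A few well-chosen candidates then serve most of the searches at the same time.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the algorithms with their analysis, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related work

Most work on bandit resource allocation maximizes a sum under a shape assumption. Lattimore, Crammer and Szepesvári [2] use linear curves with a cut-off. Fontaine, Mannor and Perchet [3] use concave curves and gradient feedback. Bachoc et al. [4] obtain regret $\tilde\Theta(N\sqrt T)$ for the total reward in a different, censored feedback model.

The combinatorial bandits of Chen, Wang and Yuan [5] are the closest general framework. They cover our objectives if each pair (thread, number of units) is made a base arm, but the resulting bounds grow polynomially in $NM$.

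Fair objectives have been studied in other models. Kandasamy et al. [6] learn users' demands for max-min sharing of one resource, with a different loss and with regularity conditions on the noisy curves. Harada, Ito and Sumita [7] allocate items with additive values. Pardeshi, Foubert and Singh [8] optimize welfare functions with one unknown mean per individual. We know of no earlier bound that is polylogarithmic in both $N$ and $M$ for these objectives with arbitrary monotone curves.

Finding where one monotone curve crosses a level is the noisy binary search problem of Karp and Kleinberg [9]. Lemma 4 performs $N$ such searches under a joint constraint, paying only an additive $\ln N$ next to $\ln M$. Its method combines Blackwell approachability [10] with the probability matching idea of Thompson [11]. Minimax and posterior matching are used for other online problems in [12]. Our lower bound for $k\ge2$ builds on the hidden bump used by Kleinberg and Leighton [13] for pricing.

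Lemma 2 is known in social choice. Its proof uses the stable lotteries of Cheng, Jiang, Munagala and Wang [14], and Jiang, Munagala and Wang [15] prove a stronger form without the logarithm. We apply it to exploration. Handling all fair objectives through sums of the smallest entries is also a known device in offline optimization [16].

## 3 Problem Setting

There are $N\ge2$ threads and a known nonempty set $\mathcal K\subseteq\{0,\dots,M\}^N$ of feasible allocations, where $M\ge1$. In round $t$ the manager plays $m_t\in\mathcal K$ and observes $s_{t,i}\in[0,1]$ for every thread $i$. Given $m_t$ and the past, $s_{t,i}$ has mean $f_i(m_{t,i})$, where the curves $f_i$ are fixed and unknown. Rewards of different threads may be dependent. We assume two properties.

**Monotonicity:** every $f_i:\{0,\dots,M\}\to[0,1]$ is nondecreasing.

**Downward closure:** if $m\in\mathcal K$ and $0\le m'\le m$ is an integer vector, then $m'\in\mathcal K$.

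Inequalities between vectors are coordinatewise. The *single cache* is the set $\mathcal K=\{m:\sum_i m_i\le M\}$.

Write $f(m)=(f_1(m_1),\dots,f_N(m_N))$. For an objective $W:[0,1]^N\to\mathbb R$, let $m^*$ maximize $W(f(m))$ over $\mathcal K$, and let $v^*$ be the maximum. The *gap* of $m$ is $v^*-W(f(m))$. The regret $\mathcal R$ is the expected sum of the gaps of $m_1,\dots,m_T$.

We call $W$ *fair* if it is symmetric, concave, nondecreasing and 1-Lipschitz in the maximum norm. The main examples are

$$
W_k(z)=\frac1k\min_{|S|=k}\sum_{i\in S}z_i=\max_{u\in\mathbb R}\Big\{u-\frac1k\sum_{i=1}^N(u-z_i)^+\Big\}.\tag{1}
$$

The maximum is attained when $u$ is the $k$-th smallest entry of $z$. These examples control all the others.

**Lemma 1.** Let $y,z\in[0,1]^N$ and $\varepsilon\ge0$. If $W_k(y)\ge W_k(z)-\varepsilon$ for all $k$, then $W(y)\ge W(z)-\varepsilon$ for every fair $W$.

*Proof.* Put $y'_i=\min\{y_i+\varepsilon,1\}$. For some $j\le k$, the sum of the $k$ smallest entries of $y'$ equals $k-j$ plus the sum of the $j$ smallest numbers $y_i+\varepsilon$. Hence $W_k(y')\ge W_k(z)$ for all $k$. By the standard characterization of weak majorization [17], these inequalities imply that $y'$ dominates a convex combination of permutations of $z$. So $W(y)+\varepsilon\ge W(y')\ge W(z)$. ∎

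The next lemma will tell us which allocations to try. A *voter* $v$ has a weight $w_v\ge0$ and a score $\varphi_v(m)$ for each candidate $m$. It *prefers* $m$ to a set $Q$ if $\varphi_v(m)>\max_{q\in Q}\varphi_v(q)$.

**Lemma 2 (committees).** Consider $n\ge1$ voters of total weight $w$, a finite nonempty candidate set $\mathcal A$, and an integer $r\ge1$. There is a set $Q\subseteq\mathcal A$ of size at most $r(1+\log_2n)$ such that, for every $m\in\mathcal A$, the voters who prefer $m$ to $Q$ have total weight at most $2w/r$.

We call such a set an *$r$-committee*.

*Proof.* Consider the game in which one player picks an $r$-tuple of candidates and the other picks a candidate $m$. The first player pays the weight of the voters who prefer $m$ to the tuple. Against any mixed strategy of the second player, $r$ independent draws from that same strategy pay at most $w/(r+1)$ in expectation, by symmetry. The minimax theorem therefore gives a random tuple whose best scores $Y_v$ satisfy

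$$\sum_v w_v\Pr[Y_v<\varphi_v(m)]\le w/r\qquad\text{for all }m\in\mathcal A.$$

Let $y_v$ be a median of $Y_v$. The voters with $\varphi_v(m)>y_v$ then have weight at most $2w/r$.

For any set of voters, some tuple achieves $Y_v\ge y_v$ for at least half of them. Choosing tuples greedily achieves this for all voters with at most $1+\log_2n$ tuples. Let $Q$ be their union. ∎

## 4 Algorithms

The direct approach is to estimate every curve. On a single cache this takes at least $N$ rounds, since only one thread at a time can receive all the memory. Our algorithms leave large parts of the curves unknown. The first explores and then exploits. The other two narrow their exploration as they learn.

All three are built from *probes*. A probe of $q\in\mathcal K$ with parameters $(\alpha,\eta)$ plays $q$ for $\lceil\ln(2/\eta)/(2\alpha^2)\rceil$ rounds and returns each thread's average reward $\hat f_i(q_i)$. An estimate is *accurate* if it is within $\alpha$ of $f_i(q_i)$. By the Azuma–Hoeffding inequality, each estimate is accurate with conditional probability at least $1-\eta$.

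Given a collection of probes, let $g_i(z)$ be the largest of $0$ and the numbers $\hat f_i(q_i)-\alpha$ over all probes with $q_i\le z$. We call $g_i$ the *certified curve*. It is nondecreasing, and further probes can only raise it. If all estimates are accurate, then $g_i\le f_i$. Throughout, $D=\lceil\log_2(M+2)\rceil$.

### 4.1 Surveying a set of allocations

The procedure in Fig. 1 makes $g$ close to $f$, summed over a set $V$ of threads, at all allocations in a set $\mathcal A$. It plays only members of $\mathcal A$.

We add positions $-1$ and $M+1$, whose values and estimates are $0$ and $1$. An interval $(a,b)$ consists of the integers strictly between $a$ and $b$. Its endpoints will always have estimates, and we use the first estimate obtained at each. Its *height* is $h=\hat f_i(b)-\hat f_i(a)$.

> **Figure 1: Survey$(\mathcal A,V,\rho)$**
>
> **Initialization:** set $r=\lceil8D|V|/\rho\rceil$. Give each thread of $V$ the interval $(-1,M+1)$.
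>
> **Repeat $D$ times:**
> 1. Drop every interval that is empty or has height at most $4\alpha$. Stop if none remains.
> 2. For each remaining interval $(a,b)$ of each thread $i$, put $\mu=(a+b)/2$ and create two voters, each weighted by the height. The left voter scores $m$ by $m_i$ if $a<m_i\le\mu$, and by $a$ otherwise. The right voter scores $m$ by $-m_i$ if $\mu<m_i<b$, and by $-b$ otherwise.
> 3. Probe every member of an $r$-committee $Q\subseteq\mathcal A$ for these voters.
> 4. For each interval, let $a'$ and $-b'$ be the best scores in $Q$ of its left and right voters. Replace $(a,b)$ by $(a,a')$ and $(b',b)$, and *abandon* $(a',b')$.

**Lemma 3.** Survey uses $O((1+|V|/\rho)\ln^3(NM))$ probes. If all estimates are accurate, then for every $m\in\mathcal A$,

$$\sum_{i\in V}\big(f_i(m_i)-g_i(m_i)-6\alpha\big)^+\le\rho .$$

*Proof.* Each pass has at most $2N(M+1)$ voters, so Lemma 2 gives the number of probes.

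At a probed position, $f_i-g_i\le2\alpha$. Inside an interval of height $h$, monotonicity gives $f_i-g_i\le h+2\alpha$. Thus probed positions and dropped intervals contribute nothing to the sum. Each pass at least halves the lengths $b-a$, so after $D$ passes all remaining intervals are empty. Only abandoned intervals can contribute.

Fix a pass. An interval that reaches step 2 has $f_i(b)-f_i(a)\ge h-2\alpha\ge h/2$. The intervals of one thread do not overlap, so their heights sum to at most $2$. The voters therefore have total weight at most $4|V|$.

Suppose $m_i$ lies in the abandoned part $(a',b')$ of an interval of height $h$. Then thread $i$ contributes at most $h$, and one of the two voters of that interval prefers $m$ to $Q$. By Lemma 2 the pass contributes at most $8|V|/r\le\rho/D$. Summing over the passes proves the claim. ∎

### 4.2 One profile for all fair objectives

Lemma 3 controls the average error over a fixed set of threads. This is not enough for $W_k$, because the $k$ worst threads depend on the allocation. The algorithm in Fig. 2 therefore first ranks the threads. The proof shows that, at every allocation, only the first $O(k)$ threads of this ranking can cause a large error in $W_k$.

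Let $\mathcal N=\{\min(2^j,N):0\le j\le\lceil\log_2N\rceil\}$.

> **Figure 2: Profile$(\varepsilon,\delta)$**
>
> Use $\alpha=\varepsilon/59$. During step 1, let $\sigma_i$ be the current value of $g_i(M)$.
>
> 1. **Rank.** Repeat $\lceil\log_2N\rceil$ times. For each $n\in\mathcal N$, let $V_n$ be the $n$ threads with the smallest $\sigma_i$ at the start of the pass. Probe a $16$-committee in $\mathcal K$ for the voters $i\in V_n$, with unit weights and scores $\varphi_i(m)=m_i$. After the last pass, freeze $\sigma$ and recompute the sets $V_n$.
> 2. **Scan.** For every allocation $q$ probed in step 1 and every level $u\in\{0,\alpha,2\alpha,\dots\}\cap[0,1]$, run $N$ binary searches in parallel, using $D$ probes. Thread $i$ starts with the endpoints $-1$ and $q_i+1$ and probes the rounded midpoint. The midpoint becomes the upper endpoint if its estimate is at least $u$, and the lower endpoint otherwise. A thread whose endpoints are adjacent receives $0$ units.
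> 3. **Survey.** For every $n\in\mathcal N$, run Survey$(\mathcal K,V_n,\alpha n)$.
>
> **Output** the certified curves $g$.

The probes of step 2 lie below $q$, so they are feasible.

**Theorem 1.** Let $\mathcal K$ be downward closed, the curves monotone, and $\varepsilon,\delta\in(0,1]$. Profile uses $O(\varepsilon^{-3}\ln^5(NM/(\varepsilon\delta)))$ rounds. With probability at least $1-\delta$,

$$W(f(m))-\varepsilon\le W(g(m))\le W(f(m))\qquad\text{for all }m\in\mathcal K\text{ and all fair }W .$$

For any fair $W$, running Profile with suitable parameters and then playing a maximizer of $W(g(m))$ gives $\mathcal R=O(T^{3/4}\ln^{5/4}(NMT))$.

*Proof.* Put $\Lambda=\ln(NM/(\varepsilon\delta))$. Step 1 uses $O(\Lambda^3)$ probes, and steps 2 and 3 use $O(\Lambda^4/\alpha)$. Let $P$ be this deterministic bound on the number of probes and take $\eta=\delta/(NP)$. Each probe then lasts $O(\Lambda/\alpha^2)$ rounds, and all estimates are accurate with probability at least $1-\delta$. Assume this event. The right inequality follows from $g\le f$. By Lemma 1 it suffices to prove the left inequality for each $W_k$.

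Fix $m\in\mathcal K$ and $k$. Let $v$ be the $k$-th smallest entry of $f(m)$, and let

$$L=\{i:\sigma_i<v-2\alpha\}.$$

*After step 1, $|L|\le4k$.* The set $L$ only shrinks. Suppose that $|L|>4k$ at the start of a pass. Then $L\subseteq V_n$ for some $n\in\mathcal N$ with $n\le2|L|$. At most $n/8\le|L|/4$ threads of $V_n$ prefer $m$ to their committee. Fewer than $k<|L|/4$ threads have $f_i(m_i)<v$. Every other thread of $L$ is probed at a position where $f_i\ge v$, and leaves $L$. So fewer than half of the threads of $L$ remain. If this happened in every pass, $L$ would end up empty. This proves the claim.

Consequently the final $L$ lies in some $V_n$ with $n\le8k$, and Lemma 3 gives

$$\sum_{i\in L}\big(f_i(m_i)-g_i(m_i)\big)\le7\alpha n\le56\alpha k.\tag{2}$$

*Threads outside $L$.* Let $c_i$ be the largest share that thread $i$ received in step 1. We first show that

$$g_i(z)\ge f_i(z)-3\alpha\qquad\text{for all }z\le c_i.\tag{3}$$

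This is trivial if $f_i(z)<\alpha$. Otherwise consider the scan of an allocation with $q_i=c_i$ at the largest level $u\le f_i(z)-\alpha$. Every probe at a position at least $z$ returns an estimate at least $u$. So the final lower endpoint is less than $z$, and the final upper endpoint is at most $z$. That upper endpoint was probed with an estimate at least $u$. Hence $g_i(z)\ge u-\alpha\ge f_i(z)-3\alpha$, which proves (3).

If $i\notin L$ and $m_i>c_i$, then $g_i(m_i)\ge\sigma_i\ge v-2\alpha$. Together with (3), this shows

$$g_i(m_i)+3\alpha\ge\min\{f_i(m_i),v\}\qquad\text{for all }i\notin L.\tag{4}$$

*Conclusion.* Take $u=v-3\alpha$ in (1). By (4), $(u-g_i(m_i))^+\le(v-f_i(m_i))^+$ for $i\notin L$. For $i\in L$ the same holds after adding $f_i(m_i)-g_i(m_i)$ to the right side. By (2),

$$W_k(g(m))\ge v-3\alpha-\frac1k\sum_i(v-f_i(m_i))^+-56\alpha=W_k(f(m))-\varepsilon .$$

A maximizer of $W(g(m))$ therefore has gap at most $\varepsilon$. All gaps are at most $1$, so $\mathcal R=O(\varepsilon^{-3}\Lambda^5+\varepsilon T+\delta T)$. Take $\delta=1/T$ and $\varepsilon=(\ln^5(NMT)/T)^{1/4}$. If this value exceeds $1$, the claimed bound is trivial. ∎

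### 4.3 Elimination for the $k$ worst threads

When $k$ is a large fraction of $N$, it is cheaper to explore only among nearly optimal allocations. Lemma 3 allows this because it applies to any set $\mathcal A$.

Start with $\mathcal A_1=\mathcal K$. In phase $j=1,2,\dots$, run Survey$(\mathcal A_j,\{1,\dots,N\},k\alpha_j)$ with $\alpha_j=2^{-j}$ and $\eta=1/(NT^2)$. With $g$ built from the probes of this phase, keep

$$\mathcal A_{j+1}=\Big\{m\in\mathcal A_j:\ W_k(g(m))\ge\max_{m'\in\mathcal A_j}W_k(g(m'))-7\alpha_j\Big\}.$$

**Theorem 2.** For monotone curves and the objective $W_k$, this algorithm has regret $O\big((N/k)^{1/3}T^{2/3}\ln^{4/3}(NMT)\big)$.

*Proof.* All estimates are accurate with probability at least $1-1/T$. Assume this event, and let $m\in\mathcal A_j$. Summing over the $k$ smallest entries of $g(m)$ and using Lemma 3 gives

$$W_k(g(m))\le W_k(f(m))\le W_k(g(m))+7\alpha_j .$$

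So $m^*$ is never eliminated, and every member of $\mathcal A_{j+1}$ has gap at most $14\alpha_j$. Hence every round of phase $j$ has gap at most $28\alpha_j$.

Phase $j$ lasts $O(B\alpha_j^{-3})$ rounds, where $B=(N/k)\ln^4(NMT)$. For any $\alpha>0$, the phases with $\alpha_j\ge\alpha$ cost $O(B\alpha^{-2})$ in total, and the later phases cost $O(\alpha T)$. Take $\alpha=(B/T)^{1/3}$. ∎

### 4.4 The worst thread

For $W_1$ we maintain a *floor*: a feasible allocation $b$ that is nearly optimal and lies below $m^*$. Every allocation above the floor is at least as good as the floor, so all exploration there is safe. To raise the floor we must find where each curve crosses a given level, for all threads at once. The procedure in Fig. 3 does this.

Let $\mathcal K_b=\{m\in\mathcal K:m\ge b\}$. There are $2N(M+1)$ *tests* $e=(i,z,\pm)$, two for each thread $i$ and position $z$. For $q,\theta\in\mathcal K_b$ define

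$$
G_{i,z,-}(q,\theta)=\mathbf 1[q_i\le z]\big(\tfrac12-\mathbf 1[q_i\ge\theta_i]\big),\qquad
G_{i,z,+}(q,\theta)=\mathbf 1[q_i\ge z]\big(\tfrac12-\mathbf 1[q_i\le\theta_i]\big).
$$

Suppose that $q$ and $\theta$ are independent with the same law, and put $F=\Pr[q_i\le z]$. By symmetry $\Pr[\theta_i\le q_i\le z]\ge F^2/2$. Thus $\mathbb E\,G_{i,z,-}\le F/2-F^2/2\le1/8$, and likewise for the other sign. By the minimax theorem, for every probability vector $w$ on the tests there is a distribution $p$ on $\mathcal K_b$ with

$$\mathbb E_{q\sim p}\sum_e w_eG_e(q,\theta)\le\frac9{64}\qquad\text{for all }\theta\in\mathcal K_b.\tag{5}$$

We write $9/64$ rather than $1/8$ so that the game may be solved approximately.

> **Figure 3: Search$(b,u,\alpha,\delta)$**
>
> **Initialization:** set $S_e=0$ for every test. Let $n$ be the smallest odd integer that is at least $2048\ln(3N(M+1)/\delta)$. Use probes with parameters $(\alpha,1/64)$.
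>
> **Repeat $n$ times:**
> 1. Take $w_e\propto\exp(S_e/16)$ and draw $q$ from a distribution satisfying (5).
> 2. Probe $q$. Mark thread $i$ *satisfied* if its estimate is at least $u-\alpha$.
> 3. Probe the allocation with entries $\max\{q_i-1,b_i\}$. Mark thread $i$ *tight* if $q_i=b_i$ or its estimate is at most $u+\alpha$.
> 4. For all $i,z$, add $\mathbf 1[q_i\le z](\frac12-\mathbf 1[i\text{ satisfied}])$ to $S_{i,z,-}$, and add $\mathbf 1[q_i\ge z](\frac12-\mathbf 1[i\text{ tight}])$ to $S_{i,z,+}$.
>
> **Output** the coordinatewise median $x$ of the $n$ draws if it is feasible, and $b$ otherwise.

**Lemma 4.** For $b\in\mathcal K$ and $\alpha,\delta\in(0,1]$, Search uses $O(\alpha^{-2}\ln(NM/\delta))$ rounds, and its plays and output lie in $\mathcal K_b$. Suppose that $d\in\mathcal K_b$ satisfies $W_1(f(d))\ge u+3\alpha$. Then with probability at least $1-\delta$ the output $x$ satisfies $x\le d$ and $W_1(f(x))\ge u-2\alpha$.

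*Proof.* The first sentence follows from the construction and downward closure. For the rest, let $\theta_i$ be the smallest $z\ge b_i$ with $f_i(z)\ge u$. Then $b\le\theta\le d$, so $\theta\in\mathcal K_b$.

If $q_i\ge\theta_i$, an accurate estimate marks thread $i$ satisfied. If $q_i\le\theta_i$, an accurate estimate marks it tight. So, given $q$ and the past, the increment $X_e$ of $S_e$ has mean at most $G_e(q,\theta)+1/64$.

Let $\Phi=\sum_e\exp(S_e/16)$. Since $|X_e|\le1/2$, we have $\exp(X_e/16)\le1+\frac1{16}(X_e+\frac1{64})$. By (5), each iteration multiplies $\Phi$ by at most $\exp(\frac1{16}\cdot\frac{11}{64})$ in conditional expectation. Markov's inequality gives, at the end,

$$\Pr\Big[\max_eS_e\ge\tfrac{13}{64}n\Big]\le2N(M+1)\exp(-n/512).$$

In each iteration, a given thread has an inaccurate estimate with conditional probability at most $2/64$. By Azuma–Hoeffding, this happens in more than $3n/64$ iterations with probability at most $\exp(-n/2048)$. Hence, with probability at least $1-\delta$, all final scores are below $13n/64$ and every thread has at most $3n/64$ inaccurate iterations. Assume this event, and let $x$ be the median.

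Suppose that $f_i(x_i)<u-2\alpha$. At least $n/2$ draws have $q_i\le x_i$. In such an iteration thread $i$ can be marked satisfied only through an inaccurate estimate. So $S_{i,x_i,-}\ge n/4-3n/64=13n/64$, a contradiction.

Suppose that $x_i>d_i$. At least $n/2$ draws have $q_i\ge x_i$. For these, $q_i>b_i$ and $f_i(q_i-1)\ge u+3\alpha$, so thread $i$ can be marked tight only through an inaccurate estimate. Then $S_{i,x_i,+}\ge13n/64$, again a contradiction.

Thus $x\le d$. In particular $x$ is feasible and is the output. ∎

> **Figure 4: Rising Floor**
>
> **Input:** confidence parameters $\delta_0,\delta_1,\dots$
>
> **Initialization:** $b=0$ and $l=0$.
>
> **For** $j=0,1,\dots$, with $\Delta_j=(3/4)^j$ and $\alpha=\Delta_j/20$:
> 1. Put $u=l+\Delta_j/2$ and $x=\mathrm{Search}(b,u,\alpha,\delta_j)$.
> 2. Probe $x$ with parameters $(\alpha,\delta_j/N)$. If every estimate is at least $u-3\alpha$, increase $l$ by $\Delta_j/4$.
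> 3. Replace $b$ by $\mathrm{Search}(b,l-3\alpha,\alpha,\delta_j)$.

**Theorem 3.** Let $\mathcal K$ be downward closed, the curves monotone, and the objective $W_1$. There is a universal constant $C$ such that the following hold.

(a) Let $\delta\in(0,1)$ and $\delta_j=\delta/(6(j+1)^2)$. With probability at least $1-\delta$, every round $t\ge1$ satisfies
$$v^*-\min_if_i(m_{t,i})\le C\sqrt{\frac{\ln\big(NM\ln(3t)/\delta\big)}{t}} .$$

(b) Let $J$ be the first index with $\Delta_J\le\sqrt{\ln(NM)/T}$. Run the phases $j<J$ with $\delta_j=2^{j-J}$, and then play $b$. The regret is at most $C\sqrt{T\ln(NM)}$.

(c) On a single cache, the distribution in (5) can be computed by a linear program with $\mathrm{poly}(N,M)$ variables and constraints. The algorithm then runs in time polynomial in $N$, $M$ and the number of rounds.

*Proof.* Consider the following invariant at the start of phase $j$:

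$$b\le m^*,\qquad l\le v^*\le l+\Delta_j,\qquad W_1(f(b))\ge l-\Delta_j.\tag{6}$$

It holds for $j=0$. Suppose it holds for $j$. With probability at least $1-3\delta_j$, the probe in step 2 is accurate, and each call of Search satisfies the conclusion of Lemma 4 for $d=m^*$ whenever its hypothesis holds. We check that (6) then holds for $j+1$.

If $l$ is increased, then $v^*\ge W_1(f(x))\ge u-4\alpha$, which is at least the new $l$. If $l$ is not increased, then $v^*<u+3\alpha\le l+\Delta_{j+1}$, since otherwise Lemma 4 would make $x$ pass the test. In both cases the middle condition holds for $j+1$. In particular the hypothesis of Lemma 4 holds in step 3. The new floor is therefore below $m^*$ and has value at least $l-5\alpha\ge l-\Delta_{j+1}$.

The floor never decreases, and all plays lie above it. So **once (6) holds at phase $j$, every later play has gap at most $2\Delta_j$, even if later phases fail.** Phase $j$ has a deterministic length $n_j$, with $\Delta_j^{-2}\le n_j=O(\Delta_j^{-2}\ln(NM/\delta_j))$.

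(a) Since $\sum_j3\delta_j\le\delta$, the invariant holds in all phases with probability at least $1-\delta$. If round $t$ is in phase $j$, then

$$t\le n_0+\dots+n_j=O\big(\Delta_j^{-2}\ln(NM(j+1)/\delta)\big),$$

and $j+1=O(\ln(3t))$. Solving for $\Delta_j$ gives the claim.

(b) If $J=0$ the bound is trivial. Otherwise $\Delta_J\ge\frac34\sqrt{\ln(NM)/T}$. Splitting according to the first failed phase,

$$\mathcal R\le\sum_{j<J}2\Delta_jn_j+2\Delta_JT+\sum_{j<J}3\delta_j\cdot2\Delta_jT .$$

With $s=J-j$, the first sum is $O\big(\Delta_J^{-1}\sum_s(3/4)^s(\ln(NM)+s)\big)=O(\Delta_J^{-1}\ln(NM))$. The last sum is at most $6\Delta_JT\sum_{s\ge1}(2/3)^s=12\Delta_JT$. All three terms are $O(\sqrt{T\ln(NM)})$.

(c) The members of $\mathcal K_b$ are the source-to-sink paths of a layered graph whose nodes record a thread index and the number of units used so far. The left side of (5) is bilinear in the unit flows induced by $p$ and $\theta$. Maximizing over $\theta$ is a longest-path problem in an acyclic graph. Replacing it by its dual gives a linear program for the flow of $p$, from which $q$ is drawn layer by layer. ∎

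## 5 Lower bounds

Both constructions use independent Bernoulli rewards. We write $\mathrm{kl}$ for the binary relative entropy, and use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Below, $c>0$ is a universal constant.

**Theorem 4.** On the single cache, for all $N\ge2$, $M\ge1$ and $T\ge1$, every algorithm has $W_1$-regret at least $c\min\{T,\sqrt{T\ln(NM)}\}$ for some monotone curves.

*Proof.* Consider the allocations $d$ with $\sum_id_i=M$ and at most two nonzero entries. Their number is $H\ge\max\{N,M+1\}$. Instance $d$ has curves $f_i(z)=\frac12-\varepsilon\mathbf 1[z<d_i]$, where $\varepsilon=\min\{\frac12,\frac17\sqrt{(\ln H)/T}\}$. Every allocation other than $d$ has gap $\varepsilon$. In the reference instance all curves equal $\frac12$.

The relative entropy of the history under instance $d$ with respect to the reference is at most $8\varepsilon^2T$. Choose $d$ and $t\le T$ uniformly. Let $\bar p$ and $\bar q$ be the probabilities that $m_t=d$ under instance $d$ and under the reference, respectively. Then $\bar q\le1/H$, and data processing gives

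$$\mathrm{kl}(\bar p,\bar q)\le8\varepsilon^2T<\tfrac16\ln H.$$

For all $H\ge2$ we have $\mathrm{kl}(\frac34,\frac1H)\ge\frac16\ln H$. Hence $\bar p<3/4$, and the average regret is at least $\varepsilon T/4$. Finally, $\ln H\ge\frac12\ln(NM)$. ∎

For $k\ge2$, one thread's loss can be offset by another's gain, and the floor argument breaks down. In the next construction, testing threads one at a time is slow, while testing several at once is expensive.

**Theorem 5.** Let $2\le k\le N$ and $M\ge8\sqrt T$. There is a downward-closed $\mathcal K$, consisting of $\lfloor k/2\rfloor$ separate caches of size at most $M$, on which every algorithm has $W_k$-regret at least $c\min\{T^{3/4},(N/k)^{1/3}T^{2/3}\}$ for some monotone curves.

*Proof.* Put

$$n=\min\{\lfloor N/k\rfloor,\lceil T^{1/4}\rceil\},\qquad A=2\big\lceil\max\{T^{1/4},(T/n)^{1/3}\}\big\rceil,\qquad\varepsilon=\frac1{10A}.$$

Then $nA\le8\sqrt T$, and $\varepsilon T$ is at least a constant times the claimed rate.

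*One cache and the objective $W_2$.* A cache of size $nA$ is shared by a receiver, numbered $0$, and $n$ donors. In the reference instance,

$$
f_0(z)=\begin{cases}0,&z=0,\\0.4+\varepsilon\min\{z,A\},&z\ge1,\end{cases}
\qquad
f_j(z)=\begin{cases}0.2+\varepsilon z,&z<A,\\0.5,&z\ge A,\end{cases}\quad 1\le j\le n.
$$

For each of the $nA$ pairs $h=(j,z)$ with $1\le j\le n$ and $0\le z<A$, instance $h$ raises the single value $f_j(z)$ by $\varepsilon$. The curves remain monotone.

Call a donor *short* if it receives fewer than $A$ units. There are three kinds of allocation.

- If no donor is short, the receiver gets nothing and $W_2=0.25$.
- If two or more donors are short, then $W_2\le0.3$. We call such a round *wide*.
- If only donor $j$ is short and it has $z$ units, the receiver has at most $A-z$ units. We say that the round *selects* $(j,z)$. The best value of this kind is $0.35+\varepsilon/2$ in instance $(j,z)$, and $0.35$ in the other instances.

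So in instance $h$ a wide round has gap at least $1/20$, and every round that does not select $h$ has gap at least $\varepsilon/2$.

Let $B=\lceil\varepsilon T\rceil$. Stop the history after the $B$-th wide round, or after round $T$ if that comes first. A wide round samples at most $n$ pairs $(j,z)$, and any other round samples at most one. Let $P_0$ and $P_h$ be the laws of the stopped history under the reference and under instance $h$. The chain rule gives

$$\frac1{nA}\sum_h\mathrm{KL}(P_0\,\|\,P_h)\le7\varepsilon^2\,\frac{T+nB}{nA}\le\frac{0.07}{A^3}\Big(\frac Tn+\frac T{10A}+1\Big)\le\frac18 .$$

Let $E_h$ be the event that more than $T/2$ rounds of the stopped history select $h$. These events are disjoint, so the average of $P_0(E_h)$ is at most $1/(nA)\le1/2$. By Pinsker's and Jensen's inequalities, the average of $P_h(E_h)$ is at most $3/4$.

Outside $E_h$, either $B$ wide rounds occur or at least $T/2$ rounds fail to select $h$. In both cases the gaps sum to at least $\varepsilon T/20$. For a uniformly random $h$, the regret is therefore at least $\varepsilon T/80$.

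*General $k$.* Take $a=\lfloor k/2\rfloor$ copies of this system, each with its own cache and its own independent uniform $h$. If $k$ is odd, add one thread with constant reward $0$. This uses at most $kn\le N$ threads. Give the remaining threads constant reward $1$, and attach all the constant threads to the first cache.

By (1), $kW_k$ is at most the sum over the copies of $2W_2$. Equality holds when every copy is allocated optimally, since the selected donors and the receivers then have values at most $0.5$ and the other donors have value $0.5$. So the $W_k$-gap is at least $2/k$ times the sum of the $W_2$-gaps.

From the point of view of one copy, the other copies are independent randomness available to the algorithm. The bound above thus applies to each copy, and the expected regret is at least $(2a/k)\,\varepsilon T/80\ge\varepsilon T/120$. ∎

Running the better of the algorithms of Theorems 1 and 2 matches Theorem 5 within a factor $O(\ln^{4/3}(NMT))$. Theorem 5 also shows that the exponent $3$ in Theorem 1 cannot be lowered while keeping a polylogarithmic dependence on $N$ and $M$. A profile with a smaller exponent, followed by exploitation, would have regret $o(T^{3/4})$ for $W_2$ on instances with $N,M=O(\sqrt T)$.

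## 6 Discussion

Monotone curves and downward-closed constraints suffice to learn every fair objective at a cost polylogarithmic in the size of the system. For the bottleneck objective we obtained the minimax regret up to a constant, and for the other objectives $W_k$ up to logarithms when $M\ge8\sqrt T$. For the total hit rate, Theorem 2 gives $\tilde O(NT^{2/3})$. This is the order stated in [1] for explore-then-exploit, now with no parametric model. It does not improve on faster rates that use such a model.

Fractional allocations are covered by rounding down. If the curves are $\beta$-Hölder with constant $1$ on $[0,1]$, a grid with $M=\lceil T^{1/\beta}\rceil$ adds at most $1$ to the regret. This includes the curves of [1] with unknown parameters and $\beta_i\ge\beta$.

Neither downward closure nor concavity of the objective can simply be dropped. Suppose the feasible allocations give one unit to all threads but exactly one, and $f_i(1)=1$. Then maximizing $W_1$ is an $N$-armed bandit problem, with regret $\Omega(\sqrt{NT})$ for $T\ge N$ [18]. The same holds for maximizing the reward of the best thread on a cache of one unit with $f_i(0)=0$.

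We have not optimized the constants, and we do not give polynomial-time implementations of the algorithms of Theorems 1 and 2. Finding them is a natural next step, as is treating curves that change over time.
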